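# No Elementary Criterion for Global Attractivity Exists for Lotka-Volterra Systems with Three or More Species

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that global attractivity of the interior equilibrium point of a Lotka-Volterra system with $n\ge3$ species cannot be characterized by an elementary condition on the interaction matrix. Here "elementary" means expressible by a finite formula built from arithmetic, inequalities, exponentials, logarithms, analytic functions restricted to compact boxes, and quantifiers over real numbers. The result holds even among competitive, permanent and linearly stable systems. Consequently, every elementary sufficient condition misses an open set of globally asymptotically stable competitive systems. The obstruction is explicit: for a family of three competing species, a limiting stability threshold is given by the trigamma function. For $n\ge4$ we show that there is no uniform bound on the number of times global attractivity can be lost and regained along a straight line of matrices, and that no o-minimal structure contains a characterization.

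## 1. Introduction

A basic question about a Lotka-Volterra model is whether all positive solutions converge to the coexistence equilibrium. For two species, permanence and linear stability are enough. For three or more species, the literature offers a sequence of increasingly general sufficient conditions.

**(A)** In arbitrary dimension there are the Volterra-Lyapunov conditions (see [9]) and the eigenvector conditions of Zeeman and Zeeman [18] and Baigent and Hou [2]. Karafyllis [11] unified these by means of a larger parameterized family of Lyapunov functions. He also reported a three-species competitive system for which he could not verify his conditions, and proposed a search for less demanding ones.

**(B)** For three species there are further tests (see [5, 13]). Recently, Wang, Shao and Dai [16] proved that D-stability implies global stability in this dimension.

It is natural to ask whether this process can end with a condition that is both necessary and sufficient. The existence of several limit cycles in three-species competition (see [10, 15]) does not answer this question. It shows that local information is insufficient, but it leaves room for a more complicated formula.

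We give a negative answer for a class of formulas much wider than polynomial inequalities or linear matrix inequalities. Theorem 1 shows that no elementary characterization exists for $n\ge3$, even for competitive systems that are known to be permanent and linearly stable. The dimension is sharp. Theorem 2 shows that for $n\ge4$ the integers can be defined from any characterization. In these dimensions, therefore, no o-minimal enlargement of the language can help.

The method is to perturb a conservative rock-paper-scissors system and to construct Lyapunov functions by averaging, uniformly up to the boundary of the orthant. This reduces global attractivity to an extremal problem over the unperturbed periodic orbits. We solve that problem for two families of matrices.

Section 2 contains the definitions and the main results. Section 3 presents the two families and discusses earlier work. The proofs are in Section 4, and Section 5 lists what remains open.

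**Notation.**

- We write $\mathbb R^n_+=[0,\infty)^n$ and $1_n=(1,\dots,1)^T$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$.
- The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. The interior and closure of a set $S$ are $\operatorname{int}(S)$ and $\bar S$. A matrix is Hurwitz if all its eigenvalues have negative real parts.
- For non-negative quantities, $F\asymp G$ means that each is at most a constant multiple of the other.
- We set $f(s)=s-1-\ln s$. The trigamma function is $\psi'=(\ln\Gamma)''$.
- A statement holds *for* $0<\varepsilon\ll\delta\ll1$ if there is $\delta_0>0$ such that for each $\delta\in(0,\delta_0)$ it holds for all sufficiently small $\varepsilon>0$. Longer chains are read in the same way.

## 2. Main Results

After a rescaling of the state, a Lotka-Volterra system with an interior equilibrium point takes the form

$$\dot x=\operatorname{diag}(x)A(x-1_n),\qquad x\in\mathbb R^n_+ .\tag{1}$$

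The matrix $A$ is called *competitive* if all its entries are negative. System (1) is *permanent* if there is $d\in(0,1)$ such that:

- every solution exists for $t\ge0$ and satisfies $\limsup_{t\to\infty} x_i(t)\le 1/d$ for all $i$;
- every solution in $\operatorname{int}(\mathbb R^n_+)$ satisfies $\liminf_{t\to\infty} x_i(t)\ge d$ for all $i$.

The point $1_n$ is *globally attractive* if every solution in $\operatorname{int}(\mathbb R^n_+)$ converges to it.

Let $\mathcal P_n$ be the set of Hurwitz matrices for which (1) is permanent. Let $\mathcal G_n$ be the set of $A\in\mathcal P_n$ for which $1_n$ is globally attractive, and hence globally asymptotically stable. The robustly positive and robustly negative cases form the open sets

$$\mathcal Y_n=\operatorname{int}(\mathcal G_n),\qquad \mathcal N_n=\operatorname{int}(\mathcal P_n\setminus\mathcal G_n).$$

**Definition 1:** A set $S\subseteq\mathbb R^{n\times n}$ is an *exact criterion* if it contains every matrix of $\mathcal Y_n$ and no matrix of $\mathcal N_n$. It is an *exact criterion for competitive systems* if these two requirements hold for competitive matrices.

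Every necessary and sufficient condition for global attractivity is an exact criterion. The definition asks for less, since it allows wrong answers outside $\mathcal P_n$ and in all borderline cases.

**Definition 2:** A subset of $\mathbb R^k$ is *elementary* if it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. This means that it is described by a finite formula that uses only:

- real constants, $+$, $\cdot$, $=$, $<$ and $\exp$;
- restrictions to compact boxes of functions that are analytic near those boxes;
- logical connectives and quantifiers over real variables.

A function is elementary if its graph is.

In particular, semialgebraic sets, logarithms and real powers are elementary. So is any condition of the form "there exist parameters such that a given elementary inequality holds for all $x$".

**Theorem 1:** *For $n\ge3$, no exact criterion for competitive systems is elementary.*

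For $n\le2$ we have $\mathcal G_n=\mathcal P_n$, so the dimension is sharp. Indeed, if $n=2$ and $A$ is Hurwitz, a monomial Dulac function excludes periodic orbits, and the Poincaré-Bendixson theorem applies (see [9]).

**Corollary 1:** *Let $n\ge3$. Let $S\subseteq\mathbb R^{n\times n}$ be an elementary set that is sufficient for global attractivity, in the sense that $S\cap\mathcal P_n\subseteq\mathcal G_n$. Then $\mathcal G_n\setminus S$ contains a non-empty open set of competitive matrices.*

**Corollary 2:** *Let $n\ge3$. Let $U:\operatorname{int}(\mathbb R^n_+)\times\Pi\to\mathbb R$, where $\Pi\subseteq\mathbb R^k$, be an elementary function that is $C^1$ in its first argument. Then there is a non-empty open set of competitive matrices in $\mathcal G_n$ for which no $\vartheta\in\Pi$ satisfies*

$$\nabla_xU(x,\vartheta)\operatorname{diag}(x)A(x-1_n)<0\quad\text{for all }x\in\operatorname{int}(\mathbb R^n_+)\setminus\{1_n\}.\tag{2}$$

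One may try to avoid Theorem 1 by admitting more functions. The standard framework for this is that of *o-minimal* expansions of the real field, in which every definable subset of $\mathbb R$ is a finite union of points and intervals (see [6]). The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and so is a larger structure that contains $\Gamma$ on $(0,\infty)$ (see [8]). With four species, all such attempts fail.

**Theorem 2:** *Let $n\ge4$.*

**(a)** *For every $k$ there are matrices $A_1,\dots,A_k$, lying in this order on a straight line, that belong alternately to $\mathcal N_n$ and $\mathcal Y_n$.*

**(b)** *If $S$ is an exact criterion, then $\mathbb Z$ is definable in $(\mathbb R,+,\cdot,<,S)$. In particular, $S$ is not definable in any o-minimal expansion of the real field.*

*If $n\ge5$, the matrices in (a) can be chosen competitive, and (b) also holds for exact criteria for competitive systems.*

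## 3. Examples and Comparison with Existing Results

For $\alpha\in(0,1)$, set $\beta=(1-\alpha)/2$ and

$$a=\begin{bmatrix}\alpha\\ \beta\\ \beta\end{bmatrix},\quad b=\begin{bmatrix}2\\-1\\-1\end{bmatrix},\quad c=\begin{bmatrix}0\\1\\-1\end{bmatrix},\quad K=\begin{bmatrix}0&\beta&-\beta\\-\alpha&0&\alpha\\ \alpha&-\alpha&0\end{bmatrix}.\tag{3}$$

**Example 1 (three competitors):** Take $\alpha=1/2$ and

$$A^{(3)}=K-\lambda1_3a^T+\varepsilon\left(1_3\left(\tfrac{\lambda}{8}b+\tfrac{\theta}{4}c\right)^T+e_1a^T\right)-\varepsilon^2\,\tfrac{1+\delta}{8}\,e_1b^T.\tag{4}$$

This matrix is competitive when $\lambda>2$ and $\varepsilon$ is small. Define

$$\Theta(\lambda)=2\lambda^3\psi'(\lambda)-2\lambda^2-\lambda .\tag{5}$$

The classical expansion of $\psi'$ in terms of the Bernoulli numbers $B_{2k}$ gives

$$\Theta(\lambda)\sim2\sum_{k\ge1}B_{2k}\lambda^{2-2k}=\frac13-\frac1{15\lambda^2}+\cdots\qquad(\lambda\to\infty).\tag{6}$$

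**Proposition 1:** *There is $\lambda_0>2$ such that the following hold for every $\lambda\ge\lambda_0$. We have $0<\Theta(\lambda)<2/5$. For each $\theta\in[0,2/5]$ and for $0<\varepsilon\ll\delta\ll1$,*

$$A^{(3)}\in\mathcal Y_3\ \text{ if }\theta\le\Theta(\lambda),\qquad A^{(3)}\in\mathcal N_3\ \text{ if }\theta>\Theta(\lambda).$$

The systems on both sides of this threshold are permanent and linearly stable. $\triangleleft$

**Example 2 (three prey and one predator):** Let

$$A^{(4)}=\begin{bmatrix}K-\gamma\omega1_3a^T+2\varepsilon\gamma\omega\beta\,1_3b^T-\varepsilon^2\mu\alpha\,e_1b^T&\ -\omega1_3+\varepsilon c\\ \omega a^T&-\gamma\omega\end{bmatrix}.\tag{7}$$

This matrix is an affine function of $\alpha$. Define

$$\zeta_k=\frac{\sin(k\pi\alpha)\left((-1)^k-\cos(k\pi\alpha)\right)}{(k\pi\alpha)^2},\qquad\Psi(\alpha)=\sup_{k\ge1}\zeta_k .\tag{8}$$

Since $\zeta_k\to0$, we have $\Psi(\alpha)\ge0$.

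**Proposition 2:** *Let $\alpha\in(0,1)$ and $\mu>0$. For $0<\varepsilon\ll\omega\ll\gamma\ll1$,*

$$A^{(4)}\in\mathcal Y_4\ \text{ if }\mu>\Psi(\alpha),\qquad A^{(4)}\in\mathcal N_4\ \text{ if }\mu<\Psi(\alpha).$$

The mechanism is resonance. The predator and the total prey population form a weakly damped oscillator. The composition of the prey can cycle with an arbitrarily long period, and $\zeta_k$ measures the feedback when its $k$-th harmonic excites the oscillator. The dominant harmonic changes infinitely often as $\alpha\to0$. $\triangleleft$

**I. Relation with the conditions in [11]**

The main theorem of [11] involves an absorbing set $F$. Take $F=\mathbb R^n_+$, as in all the applications given there. Its hypotheses then ask for finitely many parameters that satisfy polynomial equations and inequalities. They also require that no interior orbit other than $1_n$ lie in a certain algebraic set.

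An orbit lies in an algebraic set exactly when the defining polynomials and all their iterated Lie derivatives vanish at one of its points. Finitely many derivatives suffice, by Hilbert's basis theorem applied to polynomials in the state, the matrix and the parameters. Hence the hypotheses define a semialgebraic set of matrices.

Corollary 1 shows that these conditions miss an open set of globally asymptotically stable competitive systems in every dimension $n\ge3$. It shows the same for every elementary improvement of them.

**II. Relation with the results for three species**

The 33 classes of three-species competition in [17] are defined by algebraic inequalities. By Theorem 1, no subdivision into finitely many elementary classes determines global attractivity.

By [16], for $n=3$, linear and global stability for *every* position of the interior equilibrium is equivalent to D-stability, which is a semialgebraic property. Theorem 1 shows that the question for *one given* system has no comparable answer.

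**III. Relation with unsolvability results and averaging methods**

Arnold [1] proved that Lyapunov stability of degenerate equilibria is algebraically unsolvable. Recently, stability and global asymptotic stability of polynomial vector fields were shown to be undecidable (see [12, 14]). Those results concern general polynomial fields. Ours concern a different notion of solvability from that in [12, 14], and they hold inside the Lotka-Volterra class, in dimensions three and four, with a Hurwitz linearization.

The function $M$ in Section 4.2 is a normalized Pontryagin-Melnikov integral that includes the response of the transverse variables. Such integrals were used by Bobieński and Żołądek to study limit cycles of three-dimensional Lotka-Volterra systems [3], and to construct a polynomial system with infinitely many limit cycles [4]. Our treatment of the boundary follows the idea of average Lyapunov functions (see [9]). The use of a divergent expansion to prove non-definability is due to van den Dries, Macintyre and Marker [7].

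## 4. Proofs

### 4.1. The unperturbed flow

Let $\Delta=\{p\in\mathbb R^3_+:1_3^Tp=1\}$, with coordinates $u=p_1$ and $v=p_2-p_3$. In these coordinates, $\Delta$ is the triangle $0\le u\le1-|v|$, which has area 1. Put $\xi=(\xi_1,\xi_2)^T=(u-\alpha,v)^T$.

The matrix

$$C=K\operatorname{diag}(a)^{-1}=\begin{bmatrix}0&1&-1\\-1&0&\alpha/\beta\\1&-\alpha/\beta&0\end{bmatrix}$$

is skew-symmetric, and its kernel is spanned by $a$. Let $\phi_t$ be the flow of $X(p)=\operatorname{diag}(p)Cp$ on $\Delta$. We write $Xg$ for the derivative of a function $g$ along this flow. In coordinates, the flow is given by

$$\dot u=uv,\qquad\dot v=\frac{\alpha}{2\beta}\left((1-u)^2-v^2\right)-u(1-u).\tag{9}$$

The boundary $\partial\Delta$ consists of the equilibria $e_1,e_2,e_3$ and three connecting orbits. The function

$$H(p)=\sum_{i=1}^3a_if(p_i/a_i)=-\sum_{i=1}^3a_i\ln(p_i/a_i)$$

is a strictly convex first integral. We set $H=+\infty$ on $\partial\Delta$.

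For $h>0$, the curve $\{H=h\}$ contains no equilibrium, so it is a periodic orbit. It is traversed clockwise in the $(u,v)$-plane. Let $\tau(h)$ be its period, and let $\langle\cdot\rangle_h$ denote the time average over it. We parameterize the orbit by the phase $\varphi=2\pi t/\tau(h)\in[-\pi,\pi]$, with $\varphi=0$ at the maximum of $u$.

System (9) is invariant under $(u,v,t)\mapsto(u,-v,-t)$. Thus $u$ is even in $\varphi$ and $v$ is odd. The orbit meets $v=0$ exactly twice, so $v<0$ and $u$ is decreasing for $0<\varphi<\pi$.

**Lemma 1:**

**(a)** *We have $\langle p\rangle_h=a$. The period $\tau(h)$ has a finite positive limit as $h\to0$ and tends to $\infty$ as $h\to\infty$.*

**(b)** *As $h\to\infty$, the function $\varphi\mapsto(u,v)$ converges in $L^2(0,\pi)$ to the function equal to $(1,0)$ on $(0,\pi\alpha)$ and to $(0,-1)$ on $(\pi\alpha,\pi)$. Hence $\langle g\rangle_h\to\sum_ja_jg(e_j)$ for every continuous $g$ on $\Delta$. In particular, $\langle\xi_1^2\rangle_h\to2\alpha\beta$.*

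**(c)** *We have $|\xi|^2\asymp\min(H,1)$ on $\Delta$, and $\langle\xi_1^2\rangle_h\asymp\min(h,1)$ for $h>0$.*

**Proof:** (a) Averaging $\frac{d}{dt}\ln p_i$ gives $C\langle p\rangle_h=0$, so $\langle p\rangle_h=a$. The linearization of (9) at $a$ is the center $\dot\xi_1=\alpha\xi_2$, $\dot\xi_2=-\xi_1$. This gives the limit at $h=0$. Every orbit meets $u=\alpha$, and its maximum of $u$ tends to 1 as $h\to\infty$. Since $|\dot u|\le u(1-u)$, we get $\tau(h)\to\infty$.

(b) We have $\langle u|v|\rangle_h=\langle|\dot u|\rangle_h\le2/\tau(h)\to0$. Moreover, $u((1-u)^2-v^2)=4p_1p_2p_3$ tends to zero uniformly on the orbit. Therefore $\langle u(1-u)^2\rangle_h\to0$, and the Cauchy-Schwarz inequality gives $\langle u(1-u)\rangle_h\to0$.

On $(0,\pi)$ the function $u$ is decreasing and has mean $\alpha$. By Helly's selection theorem, it converges to the indicator function of $(0,\pi\alpha)$. Averaging the second equation of (9) gives

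$$\langle(1-u-|v|)^2\rangle_h\le\langle(1-u)^2-v^2\rangle_h\to0,$$

which determines the limit of $v$.

(c) The first estimate holds because $a$ is the unique minimum of $H$ and is non-degenerate. The second follows from the linearization for small $h$, from (b) for large $h$, and from continuity in between. $\triangleleft$

### 4.2. A global averaging lemma

Let $m=n-2\ge1$. Fix $\bar\mu\in\mathbb R$ and matrices $L\in\mathbb R^{m\times m}$, $N\in\mathbb R^{m\times2}$, $E\in\mathbb R^{2\times m}$, with $L+L^T$ negative definite. For $x\in\mathbb R^n_+$, write

$$y=(x_1,x_2,x_3)^T,\qquad s=a^Ty,\qquad z=(s,x_4,\dots,x_n)^T.$$

When $s>0$, let $p=\operatorname{diag}(a)y/s\in\Delta$. The vector $s\xi=(\alpha\beta\,b^Ty,\ \beta\,c^Ty)^T$ is linear in $y$. Consider the system

$$\dot y=\operatorname{diag}(y)\left(Ky+R_11_3+G\right),\qquad\dot x_{j+2}=x_{j+2}R_j\quad(2\le j\le m),\tag{10}$$

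where

$$R=L(z-1_m)+\varepsilon Ns\xi,\qquad G=\varepsilon\,[\,e_1\ \ c\,]\,E(z-1_m)-\varepsilon^2\bar\mu\,s\xi_1e_1 .$$

The growth rates in (10) are affine in $x$ and vanish at $1_n$. Hence (10) has the form (1), with a matrix that we denote by $A_\varepsilon$. Define the continuous functions

$$W(p)=\int_0^\infty e^{Lt}N\xi(\phi_{-t}p)\,dt,\qquad M(h)=\frac{\langle\xi^TEW\rangle_h}{\langle\xi_1^2\rangle_h}.\tag{11}$$

**Lemma 2:** *Suppose that*

$$\limsup_{h\to0}M(h)<\bar\mu,\qquad\limsup_{h\to\infty}M(h)<\bar\mu.\tag{12}$$

*Then, for all sufficiently small $\varepsilon>0$, every matrix $A$ with $|A-A_\varepsilon|<\varepsilon^3$ belongs to $\mathcal Y_n$ if $\sup M<\bar\mu$, and belongs to $\mathcal N_n$ if $\sup M>\bar\mu$.*

**Proof:** We absorb the components of $(A-A_\varepsilon)(x-1_n)$ into $G$ and $R_2,\dots,R_m$. The symbol $\kappa$ denotes positive constants. These, and the constants in $O(\cdot)$, are independent of $\varepsilon$, of $A$, and of the parameters $T$ and $\eta$ introduced below. A subscript $T$ indicates dependence on $T$.

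Since $\operatorname{diag}(a)K$ is skew-symmetric and $a^TK=0$, we have

$$\dot s=s(R_1+p^TG),\qquad\dot p_i=p_i\left(s(Cp)_i+G_i-p^TG\right),\qquad\dot H=(p-a)^TG.\tag{13}$$

*Step 1: a trapping region.* Choose $\ell>0$ such that $w^TLw\le-2\ell|w|^2$ for all $w$. On all of $\mathbb R^n_+$ we have $|x|\le\kappa|z|$ and

$$\dot z=\operatorname{diag}(z)\left(L(z-1_m)+O\big(\varepsilon(1+|z-1_m|)\big)\right).$$

For small $\varepsilon$ this gives $\frac d{dt}1_m^Tz\le-\ell|z|^2+\kappa|z|$. Thus all solutions exist for $t\ge0$ and have a common ultimate bound.

Along interior solutions, the Volterra function $V=\sum_jf(z_j)$ satisfies

$$\dot V\le-\ell|z-1_m|^2+\kappa\varepsilon|z-1_m|.$$

Hence there is a constant $\kappa_0$ such that

$$\Omega=\{x\in\operatorname{int}(\mathbb R^n_+):V\le\kappa_0\varepsilon^2\}$$

is positively invariant and is entered by every interior solution.

On $\Omega$, the vector $w=(z-1_m)/\varepsilon$ is bounded independently of $\varepsilon$. Put $\rho^2=|\xi|^2+|w|^2$, so that $|x-1_n|\le\kappa\rho$ on $\Omega$. Using (13) and the identity $(p-a)^T[\,e_1\ \ c\,]=\xi^T$, we obtain on $\Omega$

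$$\begin{aligned}\dot p&=X(p)+O(\varepsilon\rho),&\dot w&=Lw+N\xi+O(\varepsilon\rho),\\ \varepsilon^{-2}\dot H&=\xi^TEw-\bar\mu\xi_1^2+O(\varepsilon\rho^2),\quad&\varepsilon^{-2}\dot V&=w^TLw+w^TN\xi+O(\varepsilon\rho^2).\end{aligned}\tag{14}$$

*Step 2: a correction at the vertices.* Let $d_j$ be the value of $\xi^TEW-\bar\mu\xi_1^2$ at $e_j$. By Lemma 1(b) and (12),

$$\bar d:=\sum_ja_jd_j<0.$$

The range of $C^T$ is $a^\perp$. So there is $k\in\mathbb R^3$ with $k^TCe_j=\bar d-d_j$ for $j=1,2,3$. Put

$$F(p)=-\sum_ik_if(p_i/a_i).$$

Then $|F|\le\kappa H$. The function $XF=\sum_ik_i(1-p_i/a_i)(Cp)_i$ is a quadratic form in $\xi$. Since $C_{jj}=0$, its value at $e_j$ is $k^TCe_j$. By (13), $\dot F=XF+O(\varepsilon\rho^2)$ on $\Omega$. Define

$$q(p,w)=\xi^TEw-\bar\mu\xi_1^2+XF(p),\qquad q_0(p)=q(p,W(p)).$$

Then

$$q_0(e_j)=\bar d<0\quad(j=1,2,3),\qquad\langle q_0\rangle_h=(M(h)-\bar\mu)\langle\xi_1^2\rangle_h.\tag{15}$$

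*Step 3: averages over a finite time.* Let $\Phi_t$ be the flow of $\dot p=X(p)$, $\dot w=Lw+N\xi$, and set

$$q_T=\frac1T\int_0^Tq\circ\Phi_t\,dt.$$

The second component of $\Phi_t(p,w)$ is $W(\phi_tp)+e^{Lt}(w-W(p))$. By Lemma 1(c), $|\xi(\phi_tp)|\le\kappa|\xi(p)|$ for all real $t$. Therefore $|W|\le\kappa|\xi|$, $|q_0|\le\kappa|\xi|^2$, and

$$q_T=\frac1T\int_0^Tq_0\circ\phi_t\,dt+O(\rho^2/T).$$

By (15), the orbits in $\partial\Delta$ spend a uniformly bounded time in the set $\{q_0>\bar d/2\}$. So there is $T_1$ with $\int_0^{T_1}q_0\circ\phi_t\,dt\le-2$ on $\partial\Delta$. By continuity, this integral is at most $-1$ on $\{H\ge h_1\}$ for some large $h_1$. That set is invariant, and $\rho$ is bounded away from zero on it. Hence

$$q_T\le-1/T_1+O(\rho^2/T)\quad\text{if }H\ge h_1.\tag{16}$$

If $\sup M>\bar\mu$, choose $0<h_2<h_3$ with $M>\bar\mu$ on $[h_2,h_3]$, and take $h_1>h_3$.

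The periods are bounded for $h\le h_1$. Splitting $[0,T]$ into full periods and a remainder, we get

$$q_T=(M(H)-\bar\mu)\langle\xi_1^2\rangle_H+O(\rho^2/T)\quad\text{if }0<H\le h_1.\tag{17}$$

Also $q_T=0$ when $H=0$.

By (12), there is $h_0\in(0,h_1]$ with $\sup_{(0,h_0]}M<\bar\mu$. If $\sup M<\bar\mu$, take $h_0=h_1$. From (16), (17) and Lemma 1(c) we obtain $d>0$, independent of $T$, such that on $\Omega$

$$\begin{aligned}q_T&\le-d|\xi|^2+\kappa\rho^2/T&&\text{if }H\le h_0\text{ or }H\ge h_1,\\ q_T&\ge d-\kappa/T&&\text{if }h_2\le H\le h_3.\end{aligned}\tag{18}$$

Here and below, statements involving $h_2,h_3$ refer only to the case $\sup M>\bar\mu$.

*Step 4: the Lyapunov function.* Define

$$\chi_T=\int_0^T(1-t/T)\,q\circ\Phi_t\,dt.$$

This function is smooth on $\Delta\times\mathbb R^m$, and its derivative along $\Phi_t$ is $q_T-q$. Since $|q|\le\kappa|\xi|\rho$, we have $|\chi_T|\le\kappa_T|\xi|\rho$ and $|\nabla\chi_T|\le\kappa_T\rho$ on $\Omega$. For $\eta\in(0,1)$, let

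$$U=H+\varepsilon^2(F+\chi_T)+\eta V .$$

By (14),

$$\varepsilon^{-2}\dot U=q_T+\eta\left(w^TLw+w^TN\xi\right)+O_T(\varepsilon\rho^2)\quad\text{on }\Omega.$$

The expression in parentheses is bounded, and it is at most $-\ell|w|^2+\kappa|\xi|^2$. Choose first $\eta$ small, then $T$ large, and finally $\varepsilon$ small. By (18), there is $d'>0$ such that on $\Omega$

$$\dot U\le-d'\varepsilon^2\rho^2\ \text{ if }H\le h_0\text{ or }H\ge h_1,\qquad\dot U>0\ \text{ if }h_2\le H\le h_3.\tag{19}$$

Moreover,

$$|U-H|\le\kappa_T\varepsilon^2(1+H)\quad\text{on }\Omega.\tag{20}$$

*Step 5: conclusions.* We have $\varepsilon^2|\chi_T|\le\kappa_T\varepsilon(|\xi|^2+|z-1_m|^2)$. So $U\asymp|x-1_n|^2$ near $1_n$ when $\varepsilon$ is small. By (19), $1_n$ is locally exponentially stable. Its Jacobian matrix is $A$, so $A$ is Hurwitz.

By (19) and (20), $\dot U$ is bounded above by a negative constant on $\Omega\cap\{U\ge2h_1\}$. Thus every interior solution eventually stays in the compact set $\Omega\cap\{H\le3h_1\}\subset\operatorname{int}(\mathbb R^n_+)$. Hence $A\in\mathcal P_n$.

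If $\sup M<\bar\mu$, then $\dot U<0$ on $\Omega\setminus\{1_n\}$. LaSalle's theorem gives $A\in\mathcal G_n$.

If $\sup M>\bar\mu$, let $h_*=(h_2+h_3)/2$. By (19) and (20), $\dot U>0$ on $\Omega\cap\{U=h_*\}$. So the non-empty set $\Omega\cap\{U\ge h_*\}$ is positively invariant. Since $U(1_n)=0$, we get $A\notin\mathcal G_n$.

These conclusions hold throughout the open ball $|A-A_\varepsilon|<\varepsilon^3$, which proves the lemma. $\triangleleft$

### 4.3. Proof of Proposition 1

The matrix (4) equals $A_\varepsilon$ for

$$\alpha=\tfrac12,\qquad L=-\lambda,\qquad N=(\lambda,\ \theta),\qquad E=(1,\ 0)^T,\qquad\bar\mu=1+\delta.$$

For a function $g$ on $\Delta$, put $\mathcal Lg=\lambda\int_0^\infty e^{-\lambda t}g\circ\phi_{-t}\,dt$. Then

$$W=\mathcal L(\xi_1+\theta v/\lambda),\qquad W=\xi_1+\theta v/\lambda-XW/\lambda.\tag{21}$$

On $\Delta$ we have $|D\phi_{-t}|\le e^{\kappa t}$ for $t\ge0$. Hence, for $\lambda\ge2\kappa$, the operator $\mathcal L$ is bounded on $C^1(\Delta)$, uniformly in $\lambda$. Integration by parts gives $\mathcal Lg=g-\lambda^{-1}\mathcal LXg$. Since $Xu=uv$, it follows that

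$$\lambda W=\lambda\xi_1-uv+\theta v+\lambda^{-1}\mathcal L(X^2u-\theta Xv).$$

Consequently, uniformly on $\Delta$ and for $\theta\in[0,2/5]$,

$$\lambda\,\partial_vW=\theta-u+O(1/\lambda),\qquad\partial_\theta(\lambda\,\partial_vW)=1+O(1/\lambda).\tag{22}$$

Let $D_h=\{H\le h\}$, and write $|D_h|$ for its area. On each periodic orbit, $\oint\xi_1v\,dt=\oint(1-\alpha/u)\,du=0$. Now use (21), integrate by parts, and apply Green's formula with the clockwise orientation. This gives

$$\lambda^2\tau(h)\langle\xi_1^2\rangle_h\,(M(h)-1)=\lambda\oint W\,du=\iint_{D_h}\lambda\,\partial_vW\,du\,dv=:I(h,\theta).\tag{23}$$

We write $I(\infty,\theta)$ for the same integral over $\Delta$.

**Claim 1:** $I(\infty,\theta)=\theta-\Theta(\lambda)$.

*Proof of Claim 1:* We compute $\oint_{\partial\Delta}W\,du$. The edge $u=0$ contributes nothing. Let $\sigma(t)=1/(1+e^{-t})$. The solutions on the other two edges are $(u,v)=(\sigma,1-\sigma)$ and $(u,v)=(1-\sigma,-\sigma)$. Their contributions are, respectively,

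$$-\frac12+\frac\theta\lambda+\Big(1-\frac\theta\lambda\Big)J\qquad\text{and}\qquad-\frac12+\Big(1+\frac\theta\lambda\Big)J,$$

where

$$J=\lambda\int_0^\infty e^{-\lambda t}\int_{\mathbb R}\sigma(r-t)\sigma'(r)\,dr\,dt .$$

The inner integral equals

$$\int_0^1\frac{\varsigma\,d\varsigma}{\varsigma+e^t(1-\varsigma)}=\frac{te^t-e^t+1}{(e^t-1)^2}=-\frac d{dt}\,\frac t{e^t-1}.$$

We also have the classical formula

$$\int_0^\infty \frac{te^{-\lambda t}}{e^t-1}\,dt=\psi'(\lambda+1)=\psi'(\lambda)-\lambda^{-2}.$$

Integration by parts therefore gives $J=\lambda+1-\lambda^2\psi'(\lambda)$. Thus $I(\infty,\theta)=\theta-\lambda(1-2J)=\theta-\Theta(\lambda)$. $\triangleleft$

The next claim will show that the boundary of $\Delta$ determines the threshold.

**Claim 2:** There is $d_0>0$ such that, for all $h>0$,

$$\iint_{D_h}\Big(u-\frac13\Big)\,du\,dv\ge d_0\,|D_h|\,(1-|D_h|).$$

*Proof of Claim 2:* For $\alpha=1/2$ we have

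$$D_h=\{(u,v)\in\Delta:u^2((1-u)^2-v^2)\ge r^2\},\qquad r=e^{-2h}/4.$$

Put $t=u(1-u)$ and $l(t)=\sqrt{\max(0,1-r^2/t^2)}$. The section of $D_h$ at $u$ has length $2(1-u)l(t)$. By the symmetry $u\mapsto1-u$,

$$|D_h|=\int_0^1l\,du,\qquad\iint_{D_h}\Big(u-\frac13\Big)\,du\,dv=2\int_0^1\Big(t-\frac16\Big)l\,du.\tag{24}$$

Since $\int_0^1t\,du=1/6$, we may replace $l$ by $l-l(1/6)$ in the last integral. That integral is therefore positive, because $l$ is a non-decreasing and non-constant function of $t\in(0,1/4]$.

So the quotient of $\iint_{D_h}(u-\frac13)\,du\,dv$ by $|D_h|(1-|D_h|)$ is continuous and positive for $h>0$. As $h\to0$, it tends to $\frac12-\frac13=\frac16$.

To treat $h\to\infty$, rewrite the second quantity in (24) as

$$\frac13(1-|D_h|)-2\int_0^1t(1-l)\,du.$$

We have $l=0$ for $u\le r$ and for $u\ge1-r$, so $1-|D_h|\ge2r$. Also $1-l\le\min(1,r^2/t^2)\le(r/t)^{3/2}$, which gives $\int_0^1t(1-l)\,du\le\pi r^{3/2}$. Hence the quotient tends to $1/3$ as $h\to\infty$, and its infimum is positive. $\triangleleft$

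By (6), $\Theta(\lambda)=1/3+O(\lambda^{-2})$, which lies in $(0,2/5)$ for large $\lambda$. Take first $\theta=\Theta(\lambda)$. By (22),

$$\lambda\,\partial_vW=\frac13-u+e,\qquad\sup_\Delta|e|=O(1/\lambda).$$

By Claim 1, $e$ has integral zero over $\Delta$. Therefore

$$\Big|\iint_{D_h}e\,du\,dv\Big|\le\sup|e|\cdot\min(|D_h|,1-|D_h|)\le2\sup|e|\cdot|D_h|(1-|D_h|).$$

Claim 2 now shows that $I(h,\Theta(\lambda))<0$ for all $h>0$, provided that $\lambda\ge\lambda_0$ with $\lambda_0$ large. By (22), we may also assume that $I$ is increasing in $\theta$. We may further assume that $\partial_vW<0$ at $(u,v)=(1/2,0)$ for all $\theta\in[0,2/5]$.

If $\theta\le\Theta(\lambda)$, then (23) gives $\sup M\le1<1+\delta$. Lemma 2 yields $A^{(3)}\in\mathcal Y_3$ for small $\varepsilon$.

Now let $\Theta(\lambda)<\theta\le2/5$. By Claim 1, $I(h,\theta)>0$ for large $h$. Hence $\sup M>1+\delta$ for small $\delta$. For small $h$ we have $I<0$, and so $M<1$. Finally, $M(h)\to1$ as $h\to\infty$, because $I$ is bounded and $\tau(h)\langle\xi_1^2\rangle_h\to\infty$. Thus (12) holds, and Lemma 2 yields $A^{(3)}\in\mathcal N_3$ for small $\varepsilon$. $\triangleleft$

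### 4.4. Proof of Proposition 2

The matrix (7) equals $A_\varepsilon$ for

$$L=\omega\begin{bmatrix}-\gamma&-1\\1&-\gamma\end{bmatrix},\quad N=\frac{2\gamma\omega}\alpha\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad E=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad\bar\mu=\frac\mu\beta.\tag{25}$$

Here $\xi^TEW=vW_2$. For the system $\dot w=Lw+N\xi$, the response of $w_2$ to $\xi_1$ at frequency $\omega\nu$ is

$$\frac1\alpha\cdot\frac{2\gamma}{1+(\gamma+i\nu)^2}.$$

Its imaginary part is $-P_\gamma(\nu)/\alpha$, where

$$P_\gamma(\nu)=\frac{\gamma^2}{\gamma^2+(\nu-1)^2}-\frac{\gamma^2}{\gamma^2+(\nu+1)^2}.$$

For $\nu>0$ we have $0\le P_\gamma(\nu)\le1$. Also $P_\gamma(\nu)\to0$ as $\nu\to0$ and as $\nu\to\infty$.

On the orbit $\{H=h\}$, expand $\xi_1=\sum_{k\ge1}u_k\cos k\varphi$ and $v=\sum_{k\ge1}v_k\sin k\varphi$. Parseval's identity gives

$$\beta M(h)=\sum_{k\ge1}Z_k(h)P_\gamma(k\nu(h)),\qquad Z_k(h)=\frac{\beta u_kv_k}{2\alpha\langle\xi_1^2\rangle_h},\qquad\nu(h)=\frac{2\pi}{\omega\tau(h)}.\tag{26}$$

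The sequence $Z(h)$ does not depend on $\gamma$ or $\omega$. By the Cauchy-Schwarz inequality and Lemma 1(c), it is bounded in $\ell^1$, uniformly in $h$. By Lemma 1(b), as $h\to\infty$,

$$u_k\to\frac{2\sin(k\pi\alpha)}{k\pi},\qquad v_k\to\frac{2\left((-1)^k-\cos(k\pi\alpha)\right)}{k\pi},$$

with convergence in $\ell^2$. Hence $Z(h)$ converges in $\ell^1$ to the sequence $\zeta$ in (8). Put

$$\Sigma_\gamma(\nu)=\sum_{k\ge1}\zeta_kP_\gamma(k\nu).$$

This function tends to zero as $\nu\to0$ and as $\nu\to\infty$. In particular, $\sup\Sigma_\gamma\ge0$.

**Claim 3:** For fixed $\gamma>0$, we have $\sup_h\beta M(h)\to\sup_\nu\Sigma_\gamma(\nu)$ as $\omega\to0$. Moreover, (12) holds for small $\omega$.

*Proof of Claim 3:* Given $\eta>0$, choose $h_*$ such that $\|Z(h)-\zeta\|_{\ell^1}\le\eta$ for $h\ge h_*$. For these $h$,

$$|\beta M(h)-\Sigma_\gamma(\nu(h))|\le\eta.$$

Since $\tau$ is continuous and tends to $\infty$, any prescribed positive number is a value of $\nu$ on $[h_*,\infty)$ once $\omega$ is small. On $(0,h_*]$ the period is bounded. There $\nu(h)\to\infty$ and $M(h)\to0$ uniformly as $\omega\to0$.

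This proves the first assertion, and also the first inequality in (12) because $\mu>0$. The second inequality holds because, for fixed $\omega$, we have $\nu(h)\to0$ and hence $M(h)\to0$ as $h\to\infty$. $\triangleleft$

**Claim 4:** $\sup_\nu\Sigma_\gamma(\nu)\to\Psi(\alpha)$ as $\gamma\to0$.

*Proof of Claim 4:* By dominated convergence, $\Sigma_\gamma(1/j)\to\zeta_j$ for every $j$. This gives the lower bound.

For the upper bound, fix $k_0$. For each $\nu>0$, at most one $k\le k_0$ satisfies $|k\nu-1|<1/(3k_0)$. Indeed, two such indices would force $\nu<2/(3k_0)$, and then $k\nu<2/3$, a contradiction. Therefore

$$\Sigma_\gamma(\nu)\le\Psi(\alpha)+9k_0^2\gamma^2\|\zeta\|_{\ell^1}+\sum_{k>k_0}|\zeta_k|.$$

Let $\gamma\to0$ and then $k_0\to\infty$. $\triangleleft$

Suppose that $\mu\ne\Psi(\alpha)$. By Claims 3 and 4, for $0<\omega\ll\gamma\ll1$ condition (12) holds and $\sup M-\bar\mu$ has the sign of $\Psi(\alpha)-\mu$. Lemma 2 completes the proof. $\triangleleft$

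### 4.5. Proofs of the main results

We use the following theorem of van den Dries, Macintyre and Marker.

**Lemma 3 (see Section 5 of [7]):** *Let $g:(\lambda_0,\infty)\to\mathbb R$ be definable in $\mathbb R_{\mathrm{an},\exp}$. Suppose that $g$ has an asymptotic expansion $g(\lambda)\sim\sum_{k\ge0}g_k\lambda^{-k}$ as $\lambda\to\infty$. Then the power series $\sum_kg_kt^k$ has a positive radius of convergence.*

**Proof of Theorem 1:** In the data of Section 4.3, replace $L$ by the $m\times m$ matrix $\operatorname{diag}(-\lambda,-1,\dots,-1)$, and extend $N$ and $E$ by zeros. This does not change $M$. The proof of Proposition 1 therefore applies in dimension $n$ to

$$\hat A=\begin{bmatrix}A^{(3)}&0\\0&-I_{n-3}\end{bmatrix}-\frac{\varepsilon^3}{2n}1_n1_n^T .$$

This matrix is competitive for $\lambda\ge\lambda_0$ and small $\varepsilon$. Its entries are polynomials in $\lambda,\theta,\delta,\varepsilon$.

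Let $S$ be an exact criterion for competitive systems. Then, for $\lambda\ge\lambda_0$,

$$\Theta(\lambda)=\max\left\{\theta\in[0,2/5]:\ \hat A\in S\text{ for }0<\varepsilon\ll\delta\ll1\right\}.$$

The right-hand side is defined from $S$ by a finite formula with quantifiers over real numbers. If $S$ were elementary, then $\Theta$ would be elementary on $(\lambda_0,\infty)$. By Lemma 3, the series (6) would converge for large $\lambda$. This is false, because $|B_{2k}|\ge2(2k)!/(2\pi)^{2k}$. $\triangleleft$

**Proof of Corollary 1:** The set $S$ is disjoint from the open set $\mathcal N_n$, and hence so is $\bar S$. The set $\bar S$ is elementary. By Theorem 1, some competitive matrix lies in $\mathcal Y_n\setminus\bar S$. The set of all such matrices is open. $\triangleleft$

**Proof of Corollary 2:** Partial derivatives of elementary functions are elementary. So the set $S$ of matrices for which (2) holds for some $\vartheta\in\Pi$ is elementary. By LaSalle's theorem, $S\cap\mathcal P_n\subseteq\mathcal G_n$. Corollary 1 applies. $\triangleleft$

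**Proof of Theorem 2:** Let $g(t)=\sin t\,(1-\cos t)/t^2$ on $(0,\pi)$. This function is positive and tends to zero at both endpoints. Its logarithm is strictly concave, since

$$(\ln g)''=-\frac1{\sin^2t}-\frac1{2\sin^2(t/2)}+\frac2{t^2}<0 .$$

So $g$ has a unique maximizer $t_*$, and $\mu_*:=g(t_*)\ge g(\pi/2)=4/\pi^2$.

The terms in (8) are of three kinds:

- if $k\alpha\ge1$, then $\zeta_k\le2/\pi^2$;
- if $k\alpha<1$ and $k$ is odd, then $\zeta_k<0$;
- if $k\alpha<1$ and $k$ is even, then $\zeta_k=g(k\pi\alpha)$.

Since $\zeta_k\to0$, we conclude that $\Psi\le\mu_*$ and

$$\Psi(\alpha)=\mu_*\iff\alpha=\alpha_j:=\frac{t_*}{2\pi j}\ \text{ for some integer }j\ge1.\tag{27}$$

All the $\alpha_j$ lie in $(0,1/2)$. From now on we restrict $\alpha$ to this interval.

*The case $n=4$.* For $j=1,\dots,k$, choose $\alpha_j'\in(\alpha_{j+1},\alpha_j)$. By (27), there is $\mu$ with $\max_j\Psi(\alpha_j')<\mu<\mu_*$. Choose successively $\gamma$, $\omega$ and $\varepsilon$ so that Proposition 2 applies at the $2k$ points $\alpha_j,\alpha_j'$. Then $A^{(4)}\in\mathcal N_4$ at each $\alpha_j$ and $A^{(4)}\in\mathcal Y_4$ at each $\alpha_j'$. Since $A^{(4)}$ is a non-constant affine function of $\alpha$, this proves (a).

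If $S$ is an exact criterion, Proposition 2 gives

$$\Psi(\alpha)=\inf\left\{\mu>0:\ A^{(4)}\in S\text{ for }0<\varepsilon\ll\omega\ll\gamma\ll1\right\}.$$

So $\Psi$ is definable in $(\mathbb R,+,\cdot,<,S)$. The same holds for its set of maximizers $\{\alpha_j:j\ge1\}$ and for the largest maximizer $\alpha_1$. The quotients $\alpha_1/\alpha_j$ are exactly the positive integers. This proves (b).

*The case $n\ge5$.* Now $m\ge3$. Choose $Q\in\mathbb R^{m\times2}$ with algebraic entries and orthonormal columns that are orthogonal to $1_m$. Replace the matrices in (25) by

$$\hat L=QLQ^T-(I_m-QQ^T)-4\cdot1_m1_m^T,\qquad\hat N=QN,\qquad\hat E=EQ^T .$$

Then $\hat L+\hat L^T$ is negative definite and $\hat LQ=QL$. Hence $W$ is replaced by $QW$, and $M$ is unchanged. The conclusion of Proposition 2 therefore holds, in dimension $n$, for the new matrix $A_\varepsilon$. This matrix is still polynomial in the parameters and affine in $\alpha$.

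For $\gamma,\omega\le1$, all entries of $\hat L$ are at most $\sqrt2-4<-2$. For $\alpha<1/2$, all entries of $C$ are at most 2. The entries of $A_0$ have the form $(C_{ij}+\hat L_{11})a_j$, $\hat L_{i1}a_j$ or $\hat L_{ij}$, so they are negative. Thus $A_\varepsilon$ is competitive for small $\varepsilon$, and the arguments for $n=4$ apply without change. $\triangleleft$

## 5. Conclusions

For three or more species, every elementary sufficient condition for global attractivity misses an open set of globally asymptotically stable competitive systems. The same is true of every elementary family of strict Lyapunov functions with finitely many parameters. For four or more species, and for five or more competitors, no o-minimal structure contains an exact criterion.

These results do not exclude infinite hierarchies of conditions. They do not assert that global attractivity is algorithmically undecidable for individual rational matrices, and they do not decide the particular example of [18] discussed in [11].

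The o-minimal question remains open for three species and for four competitors. The proof of Theorem 1 shows that any structure containing an exact criterion in those cases must define the trigamma function on a half-line.
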